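# The Worst-case Inefficiency of Gradient Descent in $\mathbb R^d$ Follows a Fibonacci Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain of $n$ saddle points can delay randomly initialized gradient descent for a time exponential in $n$. For saddles with curvatures $L$ and $-\gamma$, the known lower bound has base $L/\gamma$ in the plane [1], and base $1+L/\gamma$ when the dimension grows with $n$ [2]. We ask how much each additional dimension contributes to the delay. For every dimension we determine the worst-case time up to a constant factor. The base is the growth rate of a weighted Fibonacci recurrence with $d-1$ terms, whose weights come from the Hessian eigenvalues at the saddles. The two known bases are its extreme cases, and in $\mathbb R^3$ with $L=\gamma$ it tends to the golden ratio as the step size tends to zero. We also show that saddles with a given nondegenerate spectrum can cause an exponential delay exactly when a gradient step at them shrinks volume.

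## 1 Introduction

From a random start, gradient descent almost surely does not converge to a strict saddle point [3]. It may nevertheless take very long to pass several saddles. While the iterates wait at one saddle they contract in its stable directions, and this can aim them very precisely at the next saddle.

Du et al. [2] used this effect with a fresh coordinate for every saddle. If the stable curvatures are $L$ and the unstable curvature is $-\gamma$, each of their saddles multiplies the elapsed time by $1+L/\gamma$. Zuo [1] observed that two coordinates suffice, because they can take turns along a staircase. His factor, however, is only $L/\gamma$. For $L=\gamma$, the first bound is $2^n$ and the second does not grow.

Is this loss a feature of the particular staircase, or is it forced by the plane? And what is the right factor in $\mathbb R^3$? We show that the loss is forced. In dimension $d$, the worst possible wait at a saddle is governed by the previous $d-1$ waits, however the function is shaped between the saddles.

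### 1.1 Related Work

The closest works are the lower bounds [1, 2], neither of which has a matching upper bound. Saddle avoidance theorems [3, 4] give no running time. The polynomial bounds of [5, 6] require added noise. Dixit, Gürbüzbalaban and Bajwa [7] bound the exit time from a saddle under a condition on the entry point, and treat chains of saddles by adding second-order steps to the algorithm.

Linear recurrences for passage times are classical in the stability theory of heteroclinic cycles, where they appear as transition matrices [8, 9, 10]. The recurrence in our construction is of this kind. That theory relies on invariant subspaces, whereas our upper bound assumes nothing about how the saddles are connected. We fix passage times by small symmetry-breaking terms, an idea also familiar from that field [11]. The upper bound uses a version of the Bowen–Ruelle volume lemma [12] and a covering argument in the style of Douady and Oesterlé [13]. In our argument, the dimension in which the cover is measured rises by one at each saddle. We prove the versions we need.

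### 1.2 Summary of Results

Suppose that at every saddle the $j$-th largest Hessian eigenvalue is at most $L_j$ for $j<d$, and the smallest is at most $-\gamma$. For a step size $\eta$, put

$$a=\log(1+\eta\gamma),\qquad b_j=-\log(1-\eta L_j),$$

and let $r$ be the positive solution of

$$\frac{b_1}{r}+\frac{b_2}{r^2}+\dots+\frac{b_{d-1}}{r^{d-1}}=a. \tag{1}$$

We prove that the worst-case time to pass $n$ saddles, with objective gap $\Delta$ and failure probability $\delta$, is

$$\Theta\Big(\big(\Delta+\log\tfrac1\delta\big)\,P_n\Big),\qquad P_n=1+r+\dots+r^{n-1}. \tag{2}$$

The lower bound (Theorem 1) uses $C^\infty$ functions. It holds for step sizes below a constant and for $\Delta$ at least a constant times $n$. The upper bound (Theorem 2) requires only a bounded, Lipschitz Hessian, and its constant is polynomial in $d$. Theorem 3 gives the boundary between polynomial and exponential time for saddles with any number of negative eigenvalues.

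Section 2 defines the setting and outlines the arguments. Section 3 contains the proofs, and Section 4 evaluates the base in examples.

## 2 Main Result and Proof Idea

Fix $d\ge2$, constants $\ell,\rho,\mu,\gamma>0$ and $\ell\ge L_1\ge\dots\ge L_{d-1}>0$, and a step size $0<\eta<1/\ell$. Gradient descent is $x_{t+1}=G(x_t)$, where $G(x)=x-\eta\nabla f(x)$.

**Definition 1.** For $n,\Delta\ge1$, an *$(n,\Delta)$-instance* consists of a function $f\in C^2(\mathbb R^d)$, a unit cube $Q$, and a set $S$ of stationary points at pairwise distance at least $1$, such that:

1. $\|\nabla^2f\|\le\ell$, the Hessian is $\rho$-Lipschitz, and $\sup_Qf-\inf f\le\Delta$.
2. At each $s\in S$, the Hessian eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ satisfy $\lambda_j\le L_j$ for $j<d$, and $\lambda_d\le-\gamma$.
3. No trajectory starting in $Q$ comes within $1/4$ of more than $n$ points of $S$. This is automatic if $|S|\le n$.

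The start $x_0$ is uniform in $Q$. The *escape time* is

$$T=\inf\big\{t:\ \|\nabla f(x_t)\|<\mu\min\{1,\operatorname{dist}(x_t,S)\}\big\}.$$

Thus $T$ is the first time the gradient is small for a reason other than closeness to $S$. To interpret it, suppose that $\|\nabla f(x)\|\ge\mu_0\min\{1,\operatorname{dist}(x,Z)\}$, where $Z$ is the set of all stationary points. This is a quantitative Morse condition. Let $S$ consist of the stationary points that are not local minima, and take $\mu=\mu_0\epsilon$ with $\epsilon\le1$. Then $x_T$ lies within $\epsilon$ of a local minimum.

Our main result is that (2) is the worst case of $T$ over $(n,\Delta)$-instances. The next two subsections are informal.

### 2.1 High-level Construction of the Objective Function

**Step 1. A staircase through all coordinates.** We take a path whose legs point in the directions $e_0,e_1,\dots,e_{d-1},e_0,\dots$ in turn. For $d=2$ this is the shape used in [1].

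**Step 2. Rotating the curvatures.** Each corner is a saddle. The coordinate that will be the exit direction $j$ corners later has curvature $L_j$. Each coordinate therefore contracts during $d-1$ waits and expands during the next. This allows waits $w_k$ with

$$aw_k=b_1w_{k-1}+\dots+b_{d-1}w_{k-d+1},$$

and (1) is the characteristic equation of this recurrence.

**Step 3. Choosing the exit side.** Shortly before each corner we add an extremely small push in the exit direction. It fixes both the side of the exit and the length of the wait. It replaces the flipped quadratic of [1].

**Step 4. Joining the saddles.** The curvatures change smoothly along each leg. A contracting stretch in the middle absorbs all constant-factor errors.

**Step 5. Extending to $\mathbb R^d$.** Near the staircase the function differs from a linear function by a bounded amount, so a cutoff extends it. As in [1, 2], the extension may create other stationary points away from the trajectories we follow.

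### 2.2 Why No Function Is Slower

Suppose that every saddle has expansion rate $a$ and all contraction rates equal to $b$. Consider the starts that leave the successive saddles at prescribed times $T_i$, after waits $\tau_i\approx T_i-T_{i-1}$. We estimate the volume of their image at time $T_k$ in two ways.

First, the Jacobian of $G^{T_k}$ is about $\exp((a-(d-1)b)T_k)$.

Second, a wait of length $\tau$ maps a ball of radius $\alpha$ into a tube of radius $\alpha e^{-b\tau}$. Only a bounded length of this tube is still near the saddle. So a cover by balls with $\sum\alpha_i^m=V$ becomes a cover with $\sum\beta_i^{m+1}\lesssim e^{-mb\tau}V$. We start $d-1$ saddles back with $m=1$ and finish with dimension $d$, which measures volume. The final volume is at most about

$$\exp\big(-b(\tau_{k-d+2}+2\tau_{k-d+3}+\dots+(d-1)\tau_k)\big).$$

Dividing by the Jacobian, the probability of these starts is at most about

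$$\exp\big(-aT_k+b(T_{k-1}+\dots+T_{k-d+1})\big).$$

Exit times that outgrow the recurrence are therefore exponentially unlikely.

## 3 Proofs

### 3.1 Detailed Construction and the Lower Bound

For use in Theorem 3, we allow any list $L_0,\dots,L_{d-1}$ whose first $q$ entries are negative and whose other entries are positive, where $1\le q<d$. The main case is $q=1$ and $L_0=-\gamma$. In this subsection, constants may depend on the list and on $\eta$. They do not depend on $n$, $\delta$, or the lengths $R,R_0$ below.

Index the standard basis modulo $d$. Put $s_0=0$ and $s_{k+1}=s_k+R_ke_k$ for $0\le k\le n$. Here $R_k=R$ for $k\ge1$, the length $R$ is large, and $R_0\ge R$. Let $Q=[0,1]^d$ and $S=\{s_1,\dots,s_n\}$. Near leg $k$ we use the coordinates

$$z=\langle x-s_k,e_k\rangle,\qquad y_j=\langle x-s_k,e_{k+j}\rangle\quad(1\le j<d).$$

The coordinates of the same point for leg $k+1$ are

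$$(y_1,\dots,y_{d-1},\,z-R_k). \tag{3}$$

Let $U_k=\{-3<z<R_k+3,\ \|y\|_\infty<3\}$. Consecutive tubes meet in the cube of half-width $3$ about their common corner. All other pairs are disjoint.

Fix $z_*>7+5\max_j|L_j|$ and require $R\ge4z_*$. Choose the following smooth functions.

- $\varphi_{\rm out}(z)$ equals $L_0z^2/2$ for $z\le3$ and $-z$ for $z\ge z_*$. Its derivative is negative for $z>0$.
- $\varphi_{\rm in}(z)$ equals $L_{d-1}z^2/2$ for $z\ge-3$ and $-z$ for $z\le-z_*$. Its derivative is negative for $z<0$.
- On leg $k$, $\varphi(z)$ equals $\varphi_{\rm out}(z)$ for $z\le R_k/2$, and $\varphi_{\rm in}(z-R_k)-R_k$ for $z\ge R_k/2$.
- $c_j(z)$ equals $L_j$ for $z\le3$, equals $1$ on $[4,R_k-4]$, and equals $L_{j-1}$ for $z\ge R_k-3$. The transitions are monotone.
- $\psi(z)\in[0,1]$ equals $1$ on $[R_k-6,R_k-5]$ and vanishes outside $[R_k-7,R_k-4]$.

All transitions are translates of fixed functions. There are two exceptions. On leg $0$, replace $\varphi_{\rm out}$ by $-z$ and take $c_j=1$ for $z\le4$. On leg $n$, take $c_j=1$ for $z\ge R_n-4$. Given pushes $\varepsilon_k\in[0,1]$, define on $U_k$

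$$g(x)=-\langle\mathbf 1,s_k\rangle+\varphi(z)+\frac12\sum_{j=1}^{d-1}c_j(z)y_j^2-\varepsilon_k\psi(z)y_1.$$

**Lemma 1.** *There is $f\in C^\infty(\mathbb R^d)$ that equals $g$ within sup-distance $2$ of the staircase and satisfies $\sup_Qf-\inf f\le R_0+nR+C$. Its derivatives of orders one to three are bounded in terms of the list alone. Each point of $S$ is stationary with Hessian eigenvalues $L_0,\dots,L_{d-1}$, and $s_{n+1}$ is a local minimum.*

*Proof.* By (3), the formulas on $U_{k-1}$ and $U_k$ agree on their overlap. In the coordinates of leg $k$, both equal

$$-\langle\mathbf 1,s_k\rangle+\tfrac12L_0z^2+\tfrac12\sum_jL_jy_j^2.$$

Near $s_{n+1}$, $g$ is a positive definite quadratic centered at that point.

The function $g+\langle\mathbf 1,x\rangle$ and its derivatives are bounded on the tubes, uniformly in $k$, $R_k$ and $\varepsilon_k$. Put $t_*=\langle\mathbf 1,s_{n+1}\rangle+3d$. Let $H$ be smooth and nondecreasing, equal to the identity up to $t_*$, and constant after $t_*+1$, with a transition of fixed shape. Put $f_\infty(x)=-H(\langle\mathbf 1,x\rangle)$.

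Mollifying the indicator of the sup-distance $5/2$ neighborhood of the staircase gives a cutoff $\chi$. It has bounded derivatives, is supported in $\bigcup U_k$, and equals $1$ within sup-distance $2$. Take $f=f_\infty+\chi(g-f_\infty)$. ∎

Choose $\ell$ and $\rho$ to bound the second and third derivatives, with also $\ell\ge4\sup\|\nabla f\|$ and $\ell\ge2\max_j\{1,|L_j|\}$. These choices depend only on the list. For $\eta<1/\ell$, every step has length at most $1/4$, and $1-\eta c_j\in[\frac12,2]$. Put $b_j=-\log(1-\eta L_j)$ for $0\le j<d$.

**Lemma 2.** *The equation $\sum_{j=0}^{d-1}b_jr^{-j}=0$ has exactly one positive root, and $r>1$ if and only if $\sum_jb_j>0$. The numbers $h_j=\sum_{i>j}b_ir^{j-i}$ satisfy*

$$h_0=-b_0,\qquad h_j+b_j=rh_{j-1}\ \ (j\ge1),\qquad h_0,\dots,h_{d-2}>0=h_{d-1}.$$

*Proof.* The function $\sum_jb_jr^{q-j}$ is strictly decreasing, positive near $0$, and negative for large $r$. The identities follow from the definitions. For $q-1\le j\le d-2$, all terms of $h_j$ are positive. For $j<q-1$, use $h_j=-\sum_{i\le j}b_ir^{j-i}$. ∎

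In the main case this root is the solution of (1). Given $\delta\in(0,1]$, set

$$w_k=\frac{\min\{\eta/2,1/d\}}{\max_jh_j}\Big(R_0+\log\frac1\delta\Big)r^{k-1}\qquad(1\le k\le n+1).$$

Take $\varepsilon_k=e^{-h_0w_{k+1}}$ for $k<n$, and $\varepsilon_n=0$.

**Lemma 3.** *There is $\mu>0$, depending only on the list, such that the following holds once $R$ exceeds a constant. Suppose that $r\ge1$ or $n=1$, and that $x_0\in Q$ has $\|y\|_\infty\le\delta^{1/(d-1)}$. Then gradient descent converges to $s_{n+1}$, and $T\ge\frac12\sum_{k=1}^nw_k$.*

*Proof.* By enlarging $R$ we can make $w_1,\dots,w_{n+1}$ all exceed any given constant. Let phase $0$ begin at time $0$. Let phase $k$ end, and phase $k+1$ begin, when $z\ge R_k-1$ first holds on leg $k$. We show that for a constant $C_0\ge2$, each phase $1\le k\le n$ begins with

$$\varepsilon_{k-1}/C_0\le z\le C_0\varepsilon_{k-1},\qquad |y_j|\le e^{-h_jw_k}. \tag{4}$$

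*The wait.* Assume (4). While $z\le3$, each step multiplies $z$ by $e^{h_0}$ and $y_j$ by $e^{-b_j}$. This lasts $w_k\pm C$ steps. By Lemma 2, at its end

$$|y_j|\le Ce^{-(h_j+b_j)w_k}=Ce^{-h_{j-1}w_{k+1}}. \tag{5}$$

This is as small as we wish for large $R$. Each $|y_j|$ is monotone during the wait, so it stays at most $1$.

*The rest of the leg.* We have

$$\partial_zg=\varphi'+\tfrac12\sum_jc_j'y_j^2-\varepsilon_k\psi'y_1.$$

Hence there are $\nu,y_*\in(0,1]$, depending only on the list, such that $\partial_zg\le-\nu$ whenever $3\le z\le R_k-1$ and $\|y\|_\infty\le y_*$. As long as $\|y\|_\infty\le y_*$, each step increases $z$ by between $\eta\nu$ and $1/4$. The other coordinates follow

$$y_j\leftarrow(1-\eta c_j(z))\,y_j+\mathbf 1_{j=1}\,\eta\varepsilon_k\psi(z).$$

Only boundedly many steps have $z\in[3,4]\cup[R_k-7,R_k-1]$. Every other step multiplies $y$ by $1-\eta$. Thus $\|y\|_\infty$ stays below a constant times the sum of $\varepsilon_k$ and the largest bound in (5). For large $R$ this is below $y_*$, so these estimates hold until the phase ends.

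Given the sequence of values of $z$, the recursion for $y$ is affine. There are at least $R/2$ contracting steps, so the homogeneous part of $y_j$ ends with absolute value at most

$$C(1-\eta)^{R/2}e^{-h_{j-1}w_{k+1}}. \tag{6}$$

For $k<n$, the push adds boundedly many nonnegative terms to $y_1$, and at least one of them has $\psi=1$. Each term is then multiplied by boundedly many factors in $[\frac12,2]$. Their total therefore lies in $[2\varepsilon_k/C_0,\,C_0\varepsilon_k/2]$, for a constant $C_0$ determined by $\eta$ and $\nu$ alone. Fix this $C_0$, and then take $R$ so large that $C(1-\eta)^{R/2}\le1/C_0$. Now (3) and (6) give (4) for phase $k+1$. For the last coordinate we use $|z-R_k|\le1$ and $h_{d-1}=0$.

*The first and last phases.* On leg $0$, the motion of $z$ is independent of $y$ until $z\ge R_0-7$. By then $\|y\|_\infty\le(1-\eta)^{R_0-8}\delta^{1/(d-1)}$. By the definition of $w_1$, this is at most $C(1-\eta)^{R/2}e^{-h_{j-1}w_1}$ for every $j$. The preceding argument then gives (4) for $k=1$. Phase $n$ ends in the quadratic region about $s_{n+1}$, where all coordinates contract.

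During a wait, $\|\nabla f(x)\|\ge\min_j|L_j|\,\|x-s_k\|$. At all other times before phase $n$ ends, $\|\nabla f\|\ge\nu$. Take $\mu=\min\{\nu,\min_j|L_j|\}$. Then $T\ge\sum_{k=1}^n(w_k-C)\ge\frac12\sum_{k=1}^nw_k$. ∎

**Theorem 1 (lower bound).** *For any $\gamma>0$ and $L_1\ge\dots\ge L_{d-1}>0$, there are $\ell,\rho,\mu$ with the following property. For every $\eta<1/\ell$ there are $c,C>0$ such that, for all $n\ge1$, $\Delta\ge Cn$ and $\delta\in(0,1]$, some $(n,\Delta)$-instance with $f\in C^\infty$ satisfies*

$$\Pr\Big[T\ge c\big(\Delta+\log\tfrac1\delta\big)P_n\Big]\ge\delta.$$

*In particular, $\delta=1$ gives a bound that holds with probability one.*

*Proof.* Take $L_0=-\gamma$, fix $R$ as in Lemma 3, and put $R_0=\Delta/2$. For $\Delta\ge Cn$, Lemma 1 gives an $(n,\Delta)$-instance. The starting condition of Lemma 3 has probability $\delta$, which proves the claim when $r\ge1$. When $r<1$, use the construction with one saddle and the bound $P_n\le1/(1-r)$. ∎

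### 3.2 Proof of the Upper Bound

Now consider an arbitrary $(n,\Delta)$-instance. From here on, $C$ denotes a constant, possibly changing between occurrences, that is bounded by a polynomial in $d$ with coefficients depending only on $\ell,\rho,\mu,\gamma,\eta$.

Since $\eta\ell<1$, the map $G$ is a $2$-Lipschitz $C^1$ diffeomorphism, and the eigenvalues of $DG$ lie in $[1-\eta\ell,2]$. Hence $\log\det DG$ is bounded in absolute value by $C$ and is $C$-Lipschitz. Put $D_t=\min\{1,\operatorname{dist}(x_t,S)\}$. For $t<T$, the descent inequality gives

$$f(x_t)-f(x_{t+1})\ge\tfrac\eta2\|\nabla f(x_t)\|^2\ge\tfrac{\eta\mu^2}2D_t^2. \tag{7}$$

Fix a horizon $N\ge2$, put $W=\Delta+\log N$, and consider a trajectory with $T\ge N$. Let $I(s,\xi)$ be the smallest interval of times containing every $t<N$ with $\|x_t-s\|\le\xi$. Put

$$K=\sqrt{1+2\ell/(\eta\mu^2)},\qquad \xi_0=\frac1{4K}.$$

A *visit* is a nonempty interval $I(s,\xi_0)$ with $s\in S$.

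**Lemma 4.** *Let $s\in S$ and $0<\xi\le\xi_0$.*

1. *For $t\in I(s,\xi)$, we have $\|x_t-s\|\le K\xi$ and $\|x_{t+1}-s\|\le1/2$.*
2. *Visits are disjoint. At most $C\Delta$ times $t<N$ lie outside them, and there are at most $\min\{n,C\Delta\}$ visits.*
3. *Over a visit to $s$, we have $\sum_t\|x_t-s\|\le C$. At most $C\log(2\xi_0/\xi)$ of its times lie outside $I(s,\xi)$.*

*Proof.* At both ends of $I(s,\xi)$, $f$ is within $\ell\xi^2/2$ of $f(s)$. By (7),

$$\sum_{t\in I(s,\xi)}D_t^2\le K^2\xi^2. \tag{8}$$

So each of these iterates is within $K\xi\le1/4$ of a point of $S$, and the next step has length at most $\eta\ell D_t\le1/4$. The next iterate is then within $1/2$ of that point, and at least $1/2$ from every other point of $S$. By induction, the nearest point of $S$ remains $s$. This proves part 1. It also shows that visits are disjoint and never adjacent.

Outside the visits we have $D_t>\xi_0$, so (7) gives part 2.

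By (8), at most $K^2$ times of a visit have $\|x_t-s\|>\xi_0$. For each $\xi\le\xi_0$, at most $4K^2$ times have $\xi/2<\|x_t-s\|\le\xi$. Summing over dyadic values of $\xi$ gives part 3. ∎

Close to a saddle, we replace $G$ by a map that is almost linear everywhere. Translate $s$ to the origin and diagonalize $A=DG(s)$. Its eigenvalues $\sigma_j=1-\eta\lambda_j$ satisfy

$$\sigma_1\le\dots\le\sigma_d,\qquad \log\sigma_j\ge-b_j\ \ (j<d),\qquad \log\sigma_d\ge a. \tag{9}$$

Let $\chi$ be a smooth radial cutoff equal to $1$ on the unit ball and $0$ outside the ball of radius $2$. Set

$$F(x)=Ax+\chi\big(x/(K\xi)\big)\,(G(x)-Ax).$$

Then $F=G$ on the ball of radius $K\xi$, and $\|DF-A\|\le C\xi$ everywhere. We fix $\xi=\xi_0/(CN)$, with $C\ge1$ so large that

$$DF(x)=A(I+E(x)),\qquad \|E(x)\|\le\epsilon:=\frac1{4dN}.$$

The *core* of a visit to $s$ is $I(s,\xi)$. By Lemma 4, gradient descent follows $F$ during the core, and at most $C\log N$ times of the visit lie outside the core.

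**Lemma 5.** *Let $0\le\tau\le N$, $x\in\mathbb R^d$ and $\alpha,\beta>0$. The set*

$$\Omega(x,\alpha,\beta)=\{y:\ \|y-x\|\le\alpha,\ \|F^\tau y-F^\tau x\|\le\beta\}$$

*has volume within a factor $e^C$ of $\prod_j\min\{\alpha,\beta\sigma_j^{-\tau}\}$.*

*Proof.* The case $\tau=0$ is immediate. Otherwise let $\theta=(\beta/\alpha)^{1/\tau}$. Write $v^+$ for the coordinates of $v$ with $\sigma_j>\theta$, and $v^-$ for the others. Define

$$\Psi(y)=\big(y^-/\alpha,\ (F^\tau y)^+/\beta\big).$$

For any two points $x,y$, the vectors $\zeta_t=(F^ty-F^tx)/(\alpha\theta^t)$ satisfy $\zeta_{t+1}=\theta^{-1}A(I+E_t)\zeta_t$ with $\|E_t\|\le\epsilon$. Hence

$$\|\zeta_{t+1}^-\|\le\|\zeta_t^-\|+\epsilon\|\zeta_t\|,\qquad \|\zeta_t^+\|\le\|\zeta_{t+1}^+\|+\epsilon\|\zeta_t\|.$$

Iterating the first inequality forward and the second backward gives

$$\max_{t\le\tau}\|\zeta_t\|\le\frac{\|\zeta_0^-\|+\|\zeta_\tau^+\|}{1-\epsilon\tau}\le2\|\Psi(y)-\Psi(x)\|.$$

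In particular, $\|\Psi(y)-\Psi(x)\|\ge\|y-x\|/(2\alpha)$. So $\Psi$ is injective, its derivative is invertible, and its image is open and closed. It is therefore a diffeomorphism of $\mathbb R^d$. Moreover, $\Psi(\Omega)$ contains the ball of radius $1/2$ about $\Psi(x)$, and lies in the ball of radius $2$.

It remains to estimate $\det D\Psi$. Let $u$ be the number of $+$ coordinates. Up to sign, $\det D\Psi$ is $\alpha^{u-d}\beta^{-u}$ times the $(+,+)$ minor of $DF^\tau$. This minor is a diagonal entry of the exterior power $\Lambda^uDF^\tau$. The corresponding entry of $(\Lambda^uA)^\tau$ is $\prod_+\sigma_j^\tau=\|\Lambda^uA\|^\tau$. Since $\|\Lambda^u(I+E)-I\|\le(1+\epsilon)^d-1$, expanding the product gives

$$\|\Lambda^uDF^\tau-(\Lambda^uA)^\tau\|\le\big((1+\epsilon)^{d\tau}-1\big)\|\Lambda^uA\|^\tau\le\tfrac12\|\Lambda^uA\|^\tau.$$

So the minor is within a factor $2$ of $\prod_+\sigma_j^\tau$. A change of variables completes the proof. ∎

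Let $\mathcal H^m(X)$ be the infimum of $\sum_i\alpha_i^m$ over countable covers of $X$ by balls of radii $\alpha_i$. This is the $m$-dimensional Hausdorff content. For $m\le d$,

$$\mathcal H^m(GX)\le2^d\,\mathcal H^m(X),\qquad \operatorname{vol}X\le2^d\,\mathcal H^d(X). \tag{10}$$

**Lemma 6.** *Let $0\le\tau\le N$ and $1\le m<d$. If $F^\tau X$ lies in a ball of radius $1$, then*

$$\mathcal H^{m+1}(F^\tau X)\le e^C(\sigma_{d-m}\cdots\sigma_{d-1})^\tau\,\mathcal H^m(X).$$

*Proof.* By subadditivity, it suffices to assume that $X$ lies in a ball of radius $\alpha$, and to prove the bound with $\alpha^m$ in place of $\mathcal H^m(X)$. Put $\omega_j=\min\{1,\alpha\sigma_j^\tau\}$, which is nondecreasing in $j$. Put $\beta=\omega_{d-m}$.

Suppose that $p_1,\dots,p_J\in X$ have images under $F^\tau$ at pairwise distance greater than $\beta$. The sets $\Omega(p_i,\alpha,\beta/2)$ are disjoint, and all lie in $\Omega(p_1,3\alpha,3)$. By Lemma 5,

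$$J\le e^C\prod_j\frac{\min\{\alpha\sigma_j^\tau,1\}}{\min\{\alpha\sigma_j^\tau,\beta\}}=e^C\prod_{j>d-m}\frac{\omega_j}\beta.$$

A maximal such family gives a cover of $F^\tau X$ by $J$ balls of radius $\beta$. Therefore

$$\mathcal H^{m+1}(F^\tau X)\le J\beta^{m+1}\le e^C\omega_{d-m}\cdots\omega_d.$$

Finally, use $\omega_d\le1$ and $\omega_j\le\alpha\sigma_j^\tau$ for the other $m$ factors. ∎

Number the visits in order of time. Let visit $i$ be to the saddle $s_i$, and let $T_i$ be the first time after it. Put $T_i=0$ for $i\le0$. Write its core as $[u_i,v_i)$, and put $\tau_i=v_i-u_i$. If the core is empty, let $u_i=v_i$ be the first time of the visit. With $v_0=0$, Lemma 4 gives

$$0\le u_i-v_{i-1}\le CW,\qquad |\tau_i-(T_i-T_{i-1})|\le CW. \tag{11}$$

For a visit $k$, put $k_0=\max\{k-d+1,0\}$. Its *record* consists of $k$ and the tuples $(s_i,u_i,v_i,T_i)$ for $\max\{k_0,1\}\le i\le k$.

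**Lemma 7.** *Let $Y$ be the set of starts in $Q$ that have $T\ge N$ and have a visit with a given record. Then*

$$\log\operatorname{vol}Y\le-aT_k+\sum_{j=1}^{d-1}b_jT_{k-j}+CW.$$

*Proof.* Assume that $Y$ is nonempty. Let $\sigma_{i,j}$ be the eigenvalues (9) at $s_i$.

We first bound the volume of $G^{v_k}Y$. Initially, $\mathcal H^{d-k+k_0}(G^{v_{k_0}}Y)\le e^C$. Indeed, this set lies in $Q$ if $k_0=0$, and within $1/2$ of $s_{k_0}$ otherwise. For $i=k_0+1,\dots,k$ in turn, apply (10) to the at most $CW$ steps between $v_{i-1}$ and $u_i$. Then apply Lemma 6 to core $i$, with $m=d-1-(k-i)$. The dimension reaches $d$ at $i=k$, so

$$\log\operatorname{vol}(G^{v_k}Y)\le\sum_{i=k_0+1}^k\tau_i\sum_{j=k-i+1}^{d-1}\log\sigma_{i,j}+CW. \tag{12}$$

Next we bound the Jacobian from below at each $x_0\in Y$. During a visit to $s$, we may replace $\log\det DG(x_t)$ by $\log\det DG(s)$. By Lemma 4, the total error over all visits is at most $C\Delta$. The visits up to $k_0$ contain between $T_{k_0}-C\Delta$ and $T_{k_0}$ steps, and at their saddles $\log\det DG\ge a-\sum_jb_j$. Apart from these visits and the cores $k_0+1,\dots,k$, there are at most $CW$ steps before $v_k$. Hence

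$$\log\det DG^{v_k}(x_0)\ge\Big(a-\sum_{j=1}^{d-1}b_j\Big)T_{k_0}+\sum_{i=k_0+1}^k\tau_i\sum_{j=1}^d\log\sigma_{i,j}-CW. \tag{13}$$

Since $G$ is injective, $\log\operatorname{vol}Y$ is at most the right side of (12) minus the right side of (13). For core $i$, only the terms $j\le k-i$ and $j=d$ remain. By (9) and (11),

$$\log\operatorname{vol}Y\le-\Big(a-\sum_{j=1}^{d-1}b_j\Big)T_{k_0}-\sum_{i=k_0+1}^k(T_i-T_{i-1})\Big(a-\sum_{j=1}^{k-i}b_j\Big)+CW.$$

The sums telescope. The coefficient of $a$ is $-T_k$, and the coefficient of $b_j$ is $T_{k-j}$. ∎

**Theorem 2 (upper bound).** *For every $(n,\Delta)$-instance and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$T\le C\big(\Delta+\log\tfrac1\delta\big)P_n.$$

*Proof.* By (7) and Cauchy–Schwarz, the first $N$ iterates lie within $\sqrt{2\eta\Delta N}$ of $Q$. Since $S$ is $1$-separated, at most $e^{CW}$ saddles can occur in a record. A record lists at most $d$ saddles and $3d+1$ integers in $[0,N]$, so there are at most $e^{CW}$ records.

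Apply Lemma 7 and a union bound. Outside a set of probability at most $\delta$, either $T<N$, or every visit $k$ satisfies

$$T_k\le\sum_{j=1}^{d-1}\frac{b_j}aT_{k-j}+B,\qquad B=C\big(W+\log\tfrac1\delta\big). \tag{14}$$

Put $P_k=0$ for $k\le0$. For $j,k\ge1$ we have $P_{k-j}\le r^{-j}(P_k-1)$. So (1) gives $\sum_j(b_j/a)P_{k-j}\le P_k-1$. By induction, (14) implies $T_k\le BP_k$.

There are at most $n'=\min\{n,\lceil C\Delta\rceil\}$ visits, and at most $C\Delta$ times $t<N$ lie outside them. Thus the second alternative implies

$$N\le C\big(\Delta+\log N+\log\tfrac1\delta\big)P_{n'}. \tag{15}$$

Since $b_j\le b_1$, equation (1) gives $r\le1+b_1/a\le C$. Hence $\log P_{n'}\le C\Delta$. Take $N=\lceil C'(\Delta+\log\frac1\delta)P_{n'}\rceil$. Then (15) forces $C'\le C(1+\log C')$, which is false for a suitable $C'$ polynomial in $d$. Therefore $T<N$ with probability at least $1-\delta$. ∎

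Theorems 1 and 2 together prove (2). The condition $\Delta\ge Cn$ in Theorem 1 is natural, since by Lemma 4 a trajectory makes only $O(\Delta)$ visits.

### 3.3 The Threshold for Saddles of Any Index

Equation (1) has $r>1$ exactly when $(1+\eta\gamma)\prod_j(1-\eta L_j)<1$. The same volume criterion holds for every nondegenerate saddle spectrum.

**Theorem 3.**

1. *If an $(n,\Delta)$-instance has $\det(I-\eta\nabla^2f(s))\ge1$ for every $s\in S$, then $T\le Cn(\Delta+\log\frac1\delta)$ with probability at least $1-\delta$.*
2. *Let $M$ be a nonsingular symmetric matrix with eigenvalues of both signs. Let $\eta$ be below a threshold depending on $M$, and suppose that $\det(I-\eta M)<1$. Then there are $c>0$, $r>1$ and fixed $\ell,\rho,\mu$ with the following property. For every $n$, some smooth $(n,O(n))$-instance has the spectrum of $M$ at every point of $S$, and has $T\ge cr^n$ with probability one.*

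*Proof.* For part 1, fix $N$ and a record, and let $Y$ be as in Lemma 7. The set $G^{u_k}Y$ lies in $\Omega(s_k,1,1)$ with $\tau=\tau_k$. By Lemma 5, its volume is at most $e^{C-a\tau_k}$. By the determinant assumption and Lemma 4, $\det DG^{u_k}\ge e^{-C\Delta}$ on $Y$. So $\operatorname{vol}Y\le e^{CW-a\tau_k}$.

The union bound over records, together with (11), now gives $T_k-T_{k-1}\le C(W+\log\frac1\delta)$ in place of (14). The end of the proof of Theorem 2 applies with $n'$ in place of $P_{n'}$.

For part 2, list the eigenvalues of $M$ with the negative ones first. Then $\sum_{j=0}^{d-1}b_j=-\log\det(I-\eta M)>0$, so Lemma 2 gives $r>1$. Apply Lemmas 1 and 3 with $R_0=R$ and $\delta=1$. ∎

If $\operatorname{tr}M<0$, the determinant exceeds $1$ for all small $\eta$. If $\operatorname{tr}M\ge0$, it is below $1$ by the AM–GM inequality. For small steps, a nondegenerate saddle spectrum therefore supports an exponential delay exactly when its trace is nonnegative.

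## 4 Examples

Take $L_1=\dots=L_{d-1}=L$ and put $\kappa=b_1/a$, which tends to $L/\gamma$ as $\eta\to0$. Equation (1) becomes

$$r^{d-1}=\kappa(1+r+\dots+r^{d-2}).$$

The table lists its roots. These are values of the proved formula, not simulation results.

| $\kappa$ | $d=2$ | $d=3$ | $d=4$ | $d\to\infty$ |
|---|---|---|---|---|
| $1/2$ | $0.5$ | $1$ | $1.234$ | $1.5$ |
| $1$ | $1$ | $1.618$ | $1.839$ | $2$ |
| $2$ | $2$ | $2.732$ | $2.920$ | $3$ |

In the plane $r=\kappa$, so the base in [1] is optimal in the limit of small steps. The base increases strictly with $d$ toward $1+\kappa$, which in the same limit is the base in [2]. No fixed dimension attains that value.

The row $\kappa=1$ contains the Fibonacci and tribonacci constants.

The row $\kappa=1/2$ shows all three regimes with the same curvatures. At a fixed failure probability, the worst-case time is $\Theta(\Delta)$ in $\mathbb R^2$, it is $\Theta(n\Delta)$ in $\mathbb R^3$, and it is exponential in $n$ in $\mathbb R^4$.

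## 5 Conclusion

We determined, up to a constant factor in each dimension, how long a chain of saddle points can delay randomly initialized gradient descent. A staircase that cycles through the coordinates is a worst case. An exponential delay requires saddles at which a gradient step shrinks volume.

Two cases remain open. If every saddle is required to have several negative eigenvalues, Theorem 3 decides whether the delay can be exponential, but it does not give the exact base. Our escape time is also designed for saddles near which the gradient grows linearly. We do not know whether equation (1) governs the delay when strict saddles are degenerate or form manifolds.

## References

[1] S. Zuo. Notes on worst-case inefficiency of gradient descent even in $\mathbb R^2$. arXiv:2008.07513, 2020.

[2] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos and A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017. arXiv:1705.10412.

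[3] J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent only converges to minimizers. COLT, 2016.

[4] A.-A. Muşat and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

[5] R. Ge, F. Huang, C. Jin and Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. COLT, 2015.

[6] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan. How to escape saddle points efficiently. ICML, 2017.

[7] R. Dixit, M. Gürbüzbalaban and W. U. Bajwa. Boundary conditions for linear exit time gradient trajectories around saddle points: analysis and algorithm. arXiv:2101.02625, 2021.

[8] M. Field and J. W. Swift. Stationary bifurcation to limit cycles and heteroclinic cycles. *Nonlinearity* 4, 1991.

[9] M. Krupa and I. Melbourne. Asymptotic stability of heteroclinic cycles in systems with symmetry II. *Proc. Roy. Soc. Edinburgh A* 134, 2004.

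[10] O. Podvigina. Stability and bifurcations of heteroclinic cycles of type Z. arXiv:1108.4204.

[11] B. Sandstede and A. Scheel. Forced symmetry breaking of homoclinic cycles. *Nonlinearity* 8, 1995.

[12] R. Bowen and D. Ruelle. The ergodic theory of Axiom A flows. *Invent. Math.* 29, 1975.

[13] A. Douady and J. Oesterlé. Dimension de Hausdorff des attracteurs. *C. R. Acad. Sci. Paris* 290, 1980.
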